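# Approximating Expected Cost Under Hard Boolean Constraints When Observation Has a Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reactive system can save on sensing by ignoring inputs. It may then lose track, permanently, of its own performance and of what the environment is likely to do next. We study synthesis in which an $\omega$-regular specification must hold on all inputs, while the expected long-run sum of sensing costs and regular penalties is minimized.

We prove that the optimum can be approximated to any precision, over all transducers and over finite ones. The assumptions are that every input can be sensed at a finite price, and that the probabilistic environment has a finite state which is updated deterministically from the inputs and outputs. The result follows from a theorem on partially observable Markov decision processes: the long-run average value under a sure parity constraint is approximable whenever the controller may pay to see the current random event, which together with the current state and action determines the next state. No ergodicity is assumed, and lost information need not be recoverable.

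For Markov environments of a given order with a known initial state, the optimum over all transducers is approximable in elementary time. In general we prove computability only. We also show that comparing the optimal sensing cost with a threshold is undecidable for Markov inputs, and that even approximation is impossible for hidden Markov inputs.

## 1 Introduction

In *synthesis*, a specification over input and output signals is turned into a transducer that satisfies it on every input sequence. Correct transducers can differ greatly in cost. The *beyond worst-case* approach [6] therefore keeps a hard guarantee against all environments and optimizes expected cost against a probabilistic one.

Almagor, Kupferman, and Velner [2] solved this problem for fully observed Markov decision processes (MDPs) with a parity constraint and a mean cost, and gave two applications. In the first, the system sees all inputs and is penalized for undesired regular scenarios. In the second, it pays for each input signal it senses, the inputs are independent and uniform, and there are no other costs.

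A designer needs the two together, since a sensor may be worth its price because of the penalties it prevents. A designer also needs correlated inputs, since one reading may predict the next. Either demand changes the problem. In [2] it suffices to track the *set* of states consistent with what was sensed. Now the system needs a *distribution* over them. It thus faces a partially observable MDP (POMDP) with a long-run average objective, and the value of such a process cannot in general be approximated [14].

We show that the synthesis problem is approximable nonetheless. The feature we use is that the system can always pay to see the current input in full. We call a POMDP *traceable* if the controller may, in every step, pay to see the random event that drives the transition. A controller that knows the state and always pays keeps knowing it. One that skips a single payment may never know it again.

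Our main result is that the long-run average value of a traceable POMDP under a sure parity constraint can be approximated from any rational initial belief. Section 3.1 treats arbitrary strategies and Section 3.2 treats finite-memory strategies. In both cases we also construct near-optimal strategies. The central step is to show that the information a controller can afford to lose forever is described by a finite family of sets of states, and that the value of each such family is computable.

Section 4 derives the synthesis theorem, for environments whose state is updated deterministically from the inputs and outputs. It also proves two limits. Approximation cannot be improved to exact comparison, already for pure sensing cost under a Markov chain. And the assumption on the environment cannot be dropped.

### 1.1 Related Work

Beyond worst-case synthesis under full observation is studied in [6,10,2]. A version for POMDPs with discounted rewards appears in [8]. The sensing cost of safety specifications is computed in [1], and that of all $\omega$-regular specifications in [2].

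The long-run average value of a POMDP exists [17,18] and can be approached from below by finite-memory strategies [9]. Two-sided approximation is known for ergodic blind models [7] and for *revealing* POMDPs, which disclose the state with positive probability in every step [3]. Bertrand and Genest [4] let the controller buy the current state, for a reachability objective. In these models, old uncertainty fades or can be removed.

Fijalkow et al. [12] approximate reachability values in *posterior-deterministic* POMDPs, where a known state stays known. Multi-environment MDPs [16,5] are closely related. In these models, information is never lost.

A traceable POMDP can both lose information and be unable to regain it. To our knowledge, its long-run average value was not known to be approximable, with or without a hard constraint. Section 3.3 identifies the techniques we borrow. The longer proofs are in the appendices.

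## 2 Traceable POMDPs

It is convenient to maximize rewards in $[0,1]$ and to return to costs in Section 4. All numbers in an instance are rational.

A *traceable POMDP* is a tuple $\mathcal P=\langle H,A,Y,P,\delta,\mathit{obs},r\rangle$, where $H$, $A$, and $Y$ are finite sets of hidden states, actions, and events. In each step the controller chooses a *move* $(a,\ell)\in A\times\{0,1\}$. The move *looks* if $\ell=1$. In hidden state $h$, the following happens.

1. The controller earns $r(h,a,\ell)\in[0,1]$, which it is not shown.
2. An event $y$ is drawn with probability $P(y\mid h,a)$, and the hidden state becomes $\delta(h,a,y)$.
3. The controller sees the *outcome*, which is $y$ if $\ell=1$ and $\mathit{obs}(a,y)$ otherwise.

The price of looking is part of $r$. Without the looking moves, this is an arbitrary finite POMDP. We say that $\mathcal P$ has *order $k$* if, for every sequence $u$ of $k$ action–event pairs and every action $a$, the distribution $P(\cdot\mid\delta(h,u),a)$ does not depend on $h$.

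A *strategy* maps sequences of outcomes to moves. It has *finite memory* if a finite automaton computes it. Under a strategy $\sigma$, an event sequence $u$ determines all moves and outcomes. We write $\sigma_u$ for the residual strategy after $u$.

The *hard constraint* is a deterministic parity automaton (DPW) $\mathcal D$ that reads the pairs $(a,\mathit{obs}(a,y))$. It accepts if the largest rank seen infinitely often is even. A strategy is *winning* if $\mathcal D$ accepts for every sequence in $Y^\omega$, whatever its probability.

Let $R_n$ be the average of the first $n$ rewards. For an initial distribution, or *belief*, $b$, define
$$\mathrm{val}(b)=\sup_{\sigma\text{ winning}}\ \liminf_{n\to\infty}\mathbb E_b^\sigma R_n .$$
Define $\mathrm{val}_{\rm fin}(b)$ in the same way over finite-memory winning strategies.

**Preprocessing.** Solve the parity game on $\mathcal D$ in which the controller chooses $a$ and an adversary chooses $y$. Let $Q$ be the controller's winning region. A winning strategy exists iff $\mathcal D$ starts in $Q$, which we assume from now on.

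An action is *legal* at $q\in Q$ if every event keeps $\mathcal D$ in $Q$. Winning strategies use only legal actions, so we restrict all moves and strategies to them. The controller always knows the state of $\mathcal D$. It can therefore *give up* at any time, by switching to a fixed memoryless winning strategy of the parity game.

From here on, a *state* is an element of $S=H\times Q$, with the rank of its second component. We extend $P$, $\delta$, and $r$ to states. Let $\mathcal M$ be the fully observed MDP on $S$. Let $p$ be the least positive value of $P$, and put
$$N=(|S|+1)^{|S|},\qquad K=Np^{-N}.$$

**End components and stopping.** A set $C\subseteq S$ is an *end component* if each of its states has an action that stays in $C$ with probability 1, and these actions make $C$ strongly connected. Under any strategy, the states visited infinitely often almost surely form an end component [11].

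Given a finite MDP and a function $f$ from its states to $[0,1]$, let $\widehat f(x)$ be the best expectation of $f$ obtainable from $x$ by choosing actions and a time to stop. This is a reachability value. It is computable, and it is attained by a memoryless rule that stops almost surely. Changing $f$ by at most $\varepsilon$ changes $\widehat f$ by at most $\varepsilon$.

If the MDP has at most $N$ states and its positive probabilities are at least $p$, the rule stops within $K$ steps in expectation. Hence
$$\text{if each action increases the expectation of $f$ by at most $\xi\ge0$, then }\widehat f\le f+K\xi. \tag{1}$$

We use the following published result.

**Theorem 1 ([17,18,9]).** *In a finite POMDP with a given initial belief, the optimal expected $n$-step averages converge. Their limit is the supremum of $\lim_n\mathbb E^\sigma R_n$ over deterministic finite-memory strategies $\sigma$.*

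## 3 Solving Traceable POMDPs

We begin with an example of how the hard constraint interacts with lost information.

**Example.** Events are fair bits. Looking costs 1, and without it nothing is seen. The hard constraint requires the controller to announce a bit infinitely often. If an announced bit differs from the XOR of all earlier events, the process enters a sink in which every step costs 4.

Always looking has mean cost 1, and this is optimal. Indeed, suppose the controller misses some event with probability $x$. Flipping the first missed event leaves its behavior unchanged and flips the correct answer from then on. So the sink is reached with probability at least $x/2$, and the mean cost is at least $(1-x)+2x$.

Yet for every $n$, some winning strategy pays nothing in the first $n$ steps. And if the *state* could be bought, the optimal mean cost would be 0. Thus neither truncating the horizon nor occasionally revealing the state approximates the value.

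### 3.1 Infinite-Memory Strategies

**Theorem 2.** *Given $\mathcal P$, $\mathcal D$, a rational belief $b$, and $\varepsilon>0$, one can compute $\mathrm{val}(b)$ within $\varepsilon$, together with a program for an $\varepsilon$-optimal winning strategy. The value is unchanged if $\liminf$ is replaced by $\limsup$. If $\mathcal P$ has a given order $k$ and the initial state is known, the value can be approximated in elementary time.*

A *support* is a nonempty set of states with the same $Q$-component, and hence the same rank. A move and an outcome update a support to the set of successors that can arise from it, with positive probability, together with that outcome. The outcome is *possible* if this set is nonempty.

Let $\mathcal R$ be a set of supports. A move is *safe* at $T$ if every possible outcome leads to a member of $\mathcal R$. We call $\mathcal R$ a *family* if it is nonempty, is closed under nonempty subsets, and has a safe move at each of its members. Safety is then monotone: it is preserved by shrinking the support and by making a move look.

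A strategy is *$n$-safe from $T$* if its first $n$ moves are safe along all possible outcomes. It is *safe* if this holds for all $n$. For $T\in\mathcal R$ and $b$ in the set $\Delta(T)$ of distributions on $T$, let
$$v_n(T,b)=\max\{\mathbb E_b^\sigma R_n:\sigma\text{ is $n$-safe from }T\},\qquad v(T,b)=\lim_n v_n(T,b).$$
The limit exists by Theorem 1, applied to the finite POMDP that also records the support and replaces each unsafe move by a default safe one. Each $v_n(T,\cdot)$ is 1-Lipschitz in the $\ell_1$ norm, so the convergence is uniform.

A move with action $a$ is *neutral* at $T$ if $P(\cdot\mid s,a)$ is the same for all $s\in T$. A member $T$ of $\mathcal R$ is *flat* if all safe looking moves are neutral, both at $T$ and at every support reachable from $T$ by such moves. From a flat support, safe play reveals nothing about the starting state. Singletons are flat, and safe looking moves preserve flatness.

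A family is *good* if its largest rank $\rho$ is even, and from every flat member some support of rank $\rho$ is reachable by safe looking moves. Define
$$g(\mathcal R)=\min\{v(T,b):T\in\mathcal R\text{ flat},\ b\in\Delta(T)\},$$
$$G(s)=\max\{g(\mathcal R):\mathcal R\text{ good},\ \{s\}\in\mathcal R\},$$
where $\max\emptyset=0$. Define $g_n(\mathcal R)$ like $g(\mathcal R)$, with $v_n$ in place of $v$. Then $g_n(\mathcal R)\to g(\mathcal R)$.

For a known initial state $s$, the algorithm enumerates the good families, approximates $G$, and solves the stopping problem for $G$ in $\mathcal M$. Flatness and goodness are checked by graph search. We claim that
$$\mathrm{val}(s)=\widehat G(s). \tag{2}$$

**Lemma 1.** *For every family, $g(\mathcal R)$ can be approximated to any precision. If $\mathcal P$ has order $k$, then $|g(\mathcal R)-g_n(\mathcal R)|\le(K+k)/n$.*

The main point is the upper bound. From a flat support, an observer who sees every event has only finitely many possible beliefs, so (1) applies. See Appendix A.1.

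**Lemma 2.** *If $\mathcal R$ is good, $\{s\}\in\mathcal R$, and $\varepsilon>0$, one can construct a winning strategy from $s$ with $\liminf_n\mathbb E R_n\ge g(\mathcal R)-\varepsilon$.*

The strategy alternates between two kinds of phases. In the first, it looks until it is almost certain of being in a flat support, and visits rank $\rho$. In the second, which is much longer, it earns reward safely. It gives up if a phase of the first kind fails. See Appendix A.3.

**Lemma 3.** *Every winning strategy from a state $s$ satisfies $\limsup_n\mathbb E_s R_n\le\widehat G(s)$.*

This is the core of the proof. In an end component, we collect the supports on which one strategy is nearly optimal from all states at once. Leaving this collection causes a fixed loss, so a nearly optimal strategy is unlikely ever to risk it. The collection turns out to be a good family. See Appendix A.4.

**Lemma 4.** *The first two assertions of Theorem 2 hold for all rational beliefs if they hold for known initial states. Likewise, approximating $\mathrm{val}_{\rm fin}$ reduces to the case of a known initial state.*

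See Appendix A.5.

*Proof of Theorem 2.* From a known state, the controller can look and follow the optimal stopping rule for $G$. If the rule stops within a large time bound, the controller continues with the strategy of Lemma 2 for a best family. It gives up if the bound is exceeded, if no good family applies, or if an event of probability zero occurs. Thus $\mathrm{val}(s)\ge\widehat G(s)$. Lemma 3 gives (2) and the assertion about $\limsup$. By Lemma 1, the construction can be carried out with an arbitrarily good approximation of $G$.

For order $k$, it suffices to compute $v_n$ by backward induction, for $n=O((K+k)/\varepsilon)$, on a grid of beliefs of mesh $O(\varepsilon)$. This takes elementary time. Lemma 4 handles the remaining initial beliefs. ∎

### 3.2 Finite-Memory Strategies

Finite memory can be strictly worse even under full observation [2], so it needs its own algorithm.

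**Theorem 3.** *Given $\mathcal P$, $\mathcal D$, a rational belief $b$, and $\varepsilon>0$, one can compute $\mathrm{val}_{\rm fin}(b)$ within $\varepsilon$, together with a finite-memory winning strategy that attains it within $\varepsilon$.*

Let $\mathcal R$ be a family whose largest rank $\rho$ is even. A *witness* for $T\in\mathcal R$ is a finite-memory strategy that always looks and has the following properties.

1. Starting from $T$, its moves are safe until rank $\rho$ occurs.
2. Every infinite sequence of possible outcomes along which $\rho$ never occurs is accepted by $\mathcal D$.
3. From each $s\in T$, rank $\rho$ occurs with probability 1.

Following the terminology of [2], we call $\mathcal R$ *super good* if all its members have witnesses. Let $g_{\rm fin}(\mathcal R)$ be the minimum of $v(T,b)$ over *all* $T\in\mathcal R$ and $b\in\Delta(T)$. Define $G_{\rm fin}$ like $G$, using super-good families and $g_{\rm fin}$.

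**Lemma 5.** *It is decidable whether a family is super good, and $g_{\rm fin}(\mathcal R)$ can be approximated to any precision.*

**Lemma 6.** *For every state $s$, we have $\mathrm{val}_{\rm fin}(s)=\widehat{G_{\rm fin}}(s)$.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.* Lemmas 4–6 give the approximation. Whether a given finite-memory strategy wins is a question about a finite graph, and its payoff is the mean reward of a finite Markov chain. We can therefore enumerate such strategies until a sufficiently good winning one appears. ∎

### 3.3 Comparison with Related Work

Preprocessing, growing phases with the option to give up, and the distinction between good and super-good components come from [2]. There, the value of a component is that of a finite MDP. Here it also depends on what the controller may forget, and this is what families record.

Sets of states that share one optimal strategy appear as the super-supports of [9]. Safe play among belief supports, followed by a stopping problem, is used in [3], where revelations make the value within a component independent of the belief. We have no revelations, and use flat supports instead. Discarding unlikely states, and separating informative from uninformative play, are adapted from [16,12].

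The approximation theorem of [12] is the case of Theorem 2 in which $\mathit{obs}(a,y)=y$, the hard constraint is trivial, and reward is earned only in an absorbing target. We do not subsume [3], whose complexity bound is also much better. Outside the case stated in Theorem 2, our use of Theorem 1 leaves us without a bound on the running time.

## 4 Applications

A *transducer* over inputs $I$ and outputs $O$ has a possibly infinite set of states. It reads $i\in2^I$, changes state, and emits the label $o\in2^O$ of the new state. It *realizes* $\psi$ if the resulting sequence of letters $i\cup o$ satisfies $\psi$ for every input sequence. As in [1,2], a signal is *sensed* in a state if flipping it in some input changes the successor.

### 4.1 Sensing with Penalties

An *environment with deterministic update* has a finite set $E$ of states and an initial distribution. In state $e$ it draws the input from a distribution $\mu_e$, and then moves to $\delta_E(e,i\cup o)$. This covers Markov chains of any finite order, environments that react to the outputs, and finite mixtures of these.

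A *penalty automaton* is a deterministic finite automaton over $2^{I\cup O}$ with nonnegative weights on its transitions. Each input signal also has a nonnegative price. A step costs the weight of the transition taken plus the prices of the sensed signals. The *cost* of a transducer is the $\limsup$ of its expected average cost.

**Theorem 4.** *Consider a realizable LTL or DPW specification $\psi$, an environment with deterministic update, a penalty automaton, and prices. The infimum cost of realizing $\psi$ can be approximated to any precision, both over all transducers and over finite ones. Near-optimal transducers can be constructed, in the first case as programs.*

*If the environment's initial state is known and its state is determined by the last $k$ letters, for a given $k$, then the infimum over all transducers can be approximated in elementary time.*

*Proof.* A hidden state consists of a state of the environment and a state of the penalty automaton. Events are inputs. An action is a pair $(x,f)$ with $x\subseteq I$ and $f:2^x\to2^O$. On input $i$, its observation is $i\cap x$, and both components are updated by the letter $i\cup f(i\cap x)$.

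A move costs the expected weight of the transition, plus the price of $x$ if it does not look and the price of $I$ if it does. An affine rescaling turns costs into rewards in $[0,1]$. The last hypothesis of the theorem gives order $k$.

As in [2], let $\mathcal D$ accept a sequence of actions and observations iff *every* completion of the unobserved inputs yields a computation that satisfies $\psi$. This language is effectively $\omega$-regular, by closure under projection and complement, and a DPW for it can be built in elementary time.

A transducer defines a strategy that never looks, has the same cost, and takes $x$ to be the sensed set. Changing unsensed inputs does not change the transducer's run. So if it realizes $\psi$, then every completion satisfies $\psi$, and the strategy wins.

Conversely, a winning strategy defines a transducer that stores the strategy's memory and the last output. It senses no more than the strategy pays for. It realizes $\psi$ because the actual computation is one of the completions. Both translations preserve finiteness, so Theorems 2 and 3 apply. ∎

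### 4.2 Limits

For independent uniform inputs, the optimal sensing cost is exactly computable [2]. Correlation destroys this.

**Theorem 5.** *Consider safety LTL specifications with unit prices and no penalties. The following hold both over all transducers and over finite ones.*

1. *If the inputs form a Markov chain on $2^I$, it is undecidable whether the infimum cost is below a given integer.*
2. *If the inputs are a function of the state of a hidden finite Markov chain, the infimum cost cannot be approximated within any fixed additive error below $1/2$.*

Like the related results in [4,13], the proof reduces from probabilistic automata. The environment runs the automaton on random words, and the system may bet on acceptance in order to save sensing. See Appendix C.

## A Calculating the Value in the Infinite-Memory Case

### A.1 Proof of Lemma 1

Fix a family. Suppose $\sigma$ is played from $b\in\Delta(T)$, and consider an *observer* who sees all events. Let $T_t$ and $b_t$ be its support and belief after $t$ steps, obtained from $(T,b)$ as if every move looked. Let $\sigma_t$ be the residual strategy at that time.

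**Lemma 7.** *Let $T$ be flat, and let $\tau$ be the first $t$ for which $\sigma_t$ is not $n$-safe from $T_t$. For every $m\ge1$,*
$$\mathbb E_b^\sigma R_m\le v_n(T,b)+\frac Kn+\frac nm+\Pr(\tau<\infty).$$

*Proof.* Consider the MDP of support–belief pairs reachable from $(T,b)$ by safe looking moves. All these moves are neutral, so Bayes' rule merely transports mass along $\delta$. Each pair is therefore the image of $(T,b)$ under a map $T\to S$. The MDP has at most $N$ states, and its positive probabilities are at least $p$.

From a pair $x$, one can make any safe looking move, reach a pair $x'$, and then play the first $n-1$ moves of a strategy that attains $v_n(x')$. Hence $v_n(x)\ge\mathbb E\,v_n(x')-1/n$. By (1), $\widehat{v_n}\le v_n+K/n$.

By monotonicity, $(T_t,b_t)$ follows this MDP until time $\tau$. Thus, for every $t$,
$$\mathbb E\,v_n(T_{t\wedge\tau},b_{t\wedge\tau})\le v_n(T,b)+K/n.$$
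On $\{\tau>t\}$, the expected average of the next $n$ rewards, given the events so far, is at most $v_n(T_t,b_t)$. Otherwise it is at most 1. Sum over $t=0,n,2n,\dots$, and bound the reward of the last incomplete block by $n$. ∎

We now prove Lemma 1. An $m$-safe strategy can be continued safely forever. For the resulting strategy $\tau=\infty$, since the observer's support is contained in the controller's. Letting $m\to\infty$ in Lemma 7 gives, for flat $T$,
$$v(T,b)\le v_n(T,b)+K/n. \tag{3}$$

For rational $b$, the right side is computable and converges to $v(T,b)$. By Theorem 1, enumerating finite-memory safe strategies gives computable lower bounds whose supremum is $v(T,b)$. We run both computations until the bounds are close. By the Lipschitz property, doing so on a finite grid of beliefs approximates $g(\mathcal R)$.

If $\mathcal P$ has order $k$, then $k$ safe looking moves lead from any member of $\mathcal R$ to a flat one. Alternate $k$ such moves with $n$ safe moves that are optimal for the current support and belief. This shows that $g\ge ng_n/(n+k)\ge g_n-k/n$. By (3), also $g\le g_n+K/n$. ∎

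### A.2 Discarding Unlikely States

Suppose we keep a belief, update it by Bayes' rule, and sometimes discard a state and renormalize. Let $b_u$ be the belief kept after a history $u$. The *ideal process* is the one in which each new observation is drawn according to the kept belief.

For $0<\theta\le1/|S|$, *$\theta$-pruning* is the following instance. We see all events. Initially and after each step, we discard states of positive mass below $\theta$, one at a time, until none remains. Let $d$ be the least positive difference between two values of $P$, or 1 if there is none.

**Lemma 8.**

(a) *If the discarded masses sum to at most $\eta$ along every history, then for every history $u$ of the ideal process and every state $s$,*
$$\Pr(u,\ \text{current state }s)\ge(1-\eta)\Pr\nolimits_{\rm ideal}(u)\,b_u(s).$$

(b) *Under $\theta$-pruning, at most $|S|$ discards occur. Under any strategy, the expected number of moves in the ideal process that are not neutral at the kept support is at most $4/(\theta d)^2$.*

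*Proof.* (a) We prove the inequality by induction, with the factor $\prod_i(1-\mu_i)\ge1-\eta$, where the $\mu_i$ are the masses discarded so far. A Bayes update preserves it by linearity. If discarding mass $\mu$ turns $b$ into $b'$, then $b\ge(1-\mu)b'$ pointwise.

(b) When all events are seen, the size of the support never grows. This bounds the number of discards.

Use the potential $\Phi(b)=\sum_s b(s)^2\in[1/|S|,1]$. Discarding a state of mass $\mu<\theta\le\Phi$ changes it to $(\Phi-\mu^2)/(1-\mu)^2\ge\Phi$. Transporting mass along a function cannot decrease it either.

It remains to consider conditioning on the event. Let $\bar P(y)=\sum_s b(s)P(y\mid s,a)$. The posterior on the source state has mean $b$, so the expected increase of $\Phi$ is
$$\sum_{y:\bar P(y)>0}\ \sum_s\frac{b(s)^2\,\bigl(P(y\mid s,a)-\bar P(y)\bigr)^2}{\bar P(y)}\ \ge0 .$$
If the move is not neutral, some $y$ and some $s$ in the support satisfy $|P(y\mid s,a)-\bar P(y)|\ge d/2$. The increase is then at least $(\theta d)^2/4$. Since $\Phi\le1$, the bound follows. ∎

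A neutral move only transports mass, so it never triggers a discard.

### A.3 Proof of Lemma 2

Fix a rational $\eta\in(0,1)$. The controller keeps a belief, initially concentrated on $s$, and plays in rounds $j=1,2,\dots$. It gives up on any outcome that has probability zero under its belief. Round $j$ has two phases.

*Recovery.* For $L_j$ steps, the controller makes safe looking moves and applies $\theta_j$-pruning, with $\theta_j=\eta/(2|S|j^2)$.

- At a support that is not flat, it follows a shortest path to a support that has a safe non-neutral looking move, and makes that move.
- At a flat support, it follows a shortest path to rank $\rho$.
- Once it has visited a flat support of rank $\rho$, the phase has *succeeded*. It makes arbitrary safe looking moves for the remaining steps, so the support stays flat.

Paths are recomputed after each step. If the phase does not succeed, the controller gives up.

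The moves along these shortest paths are neutral, so each required event has probability at least $p$. From any point before success in the ideal process, a non-neutral move or success thus occurs within $N$ steps with probability at least $p^N$. By Lemma 8(b), the expected time to success is at most $K(1+4/(\theta_jd)^2)=O(j^4)$. By Markov's inequality, we can compute an integer $c$ such that $L_j=cj^6$ makes the probability of failure at most $\eta/(2j^2)$.

*Earning.* Let $b$ be the kept belief and $T$ its support, which is flat. For $n_j=j^7$ steps, the controller follows a strategy that attains $v_{n_j}(T,b)$. It updates its belief without discarding.

This strategy is winning. If it gives up, it wins by the preprocessing. Otherwise, the kept support always lies in $\mathcal R$ and has the actual state of $\mathcal D$ as its $Q$-component. So no rank exceeds $\rho$, and $\rho$ occurs in every round.

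In the ideal process, the probability of ever giving up is at most $\eta$. The discarded masses sum to at most $\sum_j|S|\theta_j\le\eta$. By Lemma 8(a), the actual expected reward in the $j$-th earning phase is at least $(1-\eta)^2n_j\,g_{n_j}(\mathcal R)$.

The first $j$ earning phases take $\Theta(j^8)$ steps. The first $j$ recovery phases and the whole of round $j+1$ take $O(j^7)$ steps. Hence $\liminf_n\mathbb E R_n\ge(1-\eta)^2g(\mathcal R)$, and it suffices to take $\eta\le\varepsilon/2$. ∎

### A.4 Proof of Lemma 3

Let $\sigma^*$ be a winning strategy from $s_0$. Choose a free ultrafilter $\mathcal U$ on $\mathbb N$ with
$$\lim\nolimits_{\mathcal U}\mathbb E^{\sigma^*}_{s_0}R_n=\limsup\nolimits_n\mathbb E^{\sigma^*}_{s_0}R_n .$$
We use $\lim_{\mathcal U}$ because it is linear, whereas $\limsup$ is not.

Fix an end component $C$ whose largest rank $\rho$ is even. Let $W_C$ be the event that the play is always in $C$ and sees rank $\rho$ infinitely often. For every state $s$ and every strategy $\sigma$, winning or not, put
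$$w(s,\sigma)=\lim\nolimits_{\mathcal U}\mathbb E_s^\sigma[\mathbf 1_{W_C}R_n],\qquad g_C=\max_{s\in C}\sup_\sigma w(s,\sigma).$$
Steps 1–4 show that $G(s)\ge g_C$ for all $s\in C$. For this we may assume $g_C>0$.

*Step 1: losses.* Let $\mathrm{loss}(s,\sigma)=g_C-w(s,\sigma)\in[0,g_C]$. If $a$ is the first action of $\sigma$, then
$$\mathrm{loss}(s,\sigma)\ge\sum_yP(y\mid s,a)\,\mathrm{loss}(\delta(s,a,y),\sigma_y). \tag{4}$$
For $s\in C$ this is an equality, since shifting the play by one step does not affect $W_C$ and changes $R_n$ by at most $1/n$. For $s\notin C$ the left side is $g_C$.

Let $\lambda(s)=\inf_\sigma\mathrm{loss}(s,\sigma)$. By looking, the controller can choose each $\sigma_y$ separately. So for $s\in C$, the value $\lambda(s)$ is at most the expectation of $\lambda$ after any action that stays in $C$. The maximum of $\lambda$ over $C$ therefore propagates along such actions, and $\lambda$ is constant on $C$. By the definition of $g_C$, the constant is 0.

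*Step 2: the family.* Let
$$\mathcal R=\Bigl\{T:\ \inf_\sigma\max_{s\in T}\mathrm{loss}(s,\sigma)=0\Bigr\}.$$
This set of supports is closed under nonempty subsets. Its members are subsets of $C$, and it contains every singleton of $C$. Its largest rank is thus $\rho$. There are finitely many supports, so for some $\kappa>0$ the infimum is at least $\kappa$ for every support outside $\mathcal R$. We claim that
$$\max_{s\in T}\mathrm{loss}(s,\sigma)<\kappa p^n\quad\Longrightarrow\quad\sigma\text{ is $n$-safe from }T. \tag{5}$$

Suppose that a sequence of at most $n$ possible outcomes leads to a support $T'\notin\mathcal R$, with residual strategy $\sigma'$. Some $s'\in T'$ has $\mathrm{loss}(s',\sigma')\ge\kappa$. Some $s\in T$ reaches $s'$ with these outcomes with probability at least $p^n$. Iterating (4) gives $\mathrm{loss}(s,\sigma)\ge\kappa p^n$, which proves (5).

Taking $n=1$ shows that every member of $\mathcal R$ has a safe move. So $\mathcal R$ is a family.

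*Step 3: $g(\mathcal R)\ge g_C$.* Fix a flat $T$, a belief $b\in\Delta(T)$, an integer $n\ge1$, and $\eta>0$. Choose $\sigma$ with loss at most $\eta$ from all of $T$, and play it from $b$. Let $\varphi_t(s)$ be the state obtained by applying the first $t$ action–event pairs to $s$. Put
$$\Lambda_t=\sum_{s\in T}\mathrm{loss}(\varphi_t(s),\sigma_t),\qquad\tau'=\inf\{t:\Lambda_t\ge\kappa p^n\}.$$

By (5) and induction on $t$, the following hold for all $t<\tau'$: the observer's support is $T_t=\varphi_t(T)$, it is flat, $\sigma_t$ is $n$-safe from it, and hence the next move is neutral. In particular, $\tau'$ is at most the time $\tau$ of Lemma 7.

By neutrality, the next event has the same distribution from all the states $\varphi_t(s)$. Summing (4) over $s\in T$ therefore shows that $\Lambda_{t\wedge\tau'}$ is a nonnegative supermartingale. The maximal inequality gives
$$\Pr(\tau'<\infty)\le\frac{|S|\eta}{\kappa p^n}. \tag{6}$$
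By Lemma 7,
$$g_C-\eta\le\sum_s b(s)\,w(s,\sigma)\le\limsup_m\mathbb E_b^\sigma R_m\le v_n(T,b)+\frac Kn+\frac{|S|\eta}{\kappa p^n}.$$
Letting $\eta\to0$ and then $n\to\infty$ gives $v(T,b)\ge g_C$.

*Step 4: $\mathcal R$ is good.* In Step 3 take $n=1$. Since rewards are at most 1, we have $\Pr(W_C)\ge g_C-\eta$. For small $\eta$, (6) implies that $W_C\cap\{\tau'=\infty\}$ has positive probability. On this event the observer's supports follow safe looking moves from $T$ and reach rank $\rho$. So $\mathcal R$ is good, and $G\ge g_C$ on $C$.

*Step 5: the strategy $\sigma^*$.* Under $\sigma^*$, the states seen infinitely often almost surely form an end component. Its largest rank is even, because $\sigma^*$ wins.

Fix $\eta>0$. Let $E_C$ be the event that this end component is $C$ and that the play stays in $C$ from time $t_0$ on. For large $t_0$, the events $E_C$ have total probability at least $1-\eta/2$. By Lévy's zero–one law, there is $t\ge t_0$ such that, with probability at least $1-\eta$, the sequence $u$ of the first $t$ events satisfies $\Pr(E_C\mid u)\ge1-\eta$ for some $C$.

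For such a $u$, the current state $s_t$ lies in $C$, and $\sigma^*_u$ achieves $W_C$ from it with probability at least $1-\eta$. Hence
$$\lim\nolimits_{\mathcal U}\mathbb E_{s_t}^{\sigma^*_u}R_n\le g_C+\eta\le G(s_t)+\eta .$$
Averaging over the finitely many $u$ gives
$$\lim\nolimits_{\mathcal U}\mathbb E_{s_0}^{\sigma^*}R_n\le\mathbb E\,G(s_t)+2\eta\le\widehat G(s_0)+2\eta .$$
Since $\eta$ is arbitrary, the lemma follows. ∎

### A.5 Proof of Lemma 4

Let $V$ be $\mathrm{val}$ or $\mathrm{val}_{\rm fin}$. In the second case, all strategies below have finite memory.

For a rational belief $b$ with support $\{s_1,\dots,s_j\}$, define a traceable POMDP $\mathcal P^b$ that runs all $j$ states on the same events. Its hidden states are $H^j\cup\{\bot\}$, and it starts from the tuple given by $s_1,\dots,s_j$.

- A move that is neutral on the entries draws an event from their common distribution and updates every entry. Its reward is the average of their rewards, with weights $b(s_i)$.
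- Any other move earns 0, draws a uniform event, and leads to $\bot$. So does every move from $\bot$.

We keep $\mathit{obs}$, and start $\mathcal D$ in the $Q$-component of $b$. The winning strategies are then those of $\mathcal P$ from $b$. Let $U(b)$ be the value $V$ of $\mathcal P^b$. The initial state of $\mathcal P^b$ is known, so $U(b)$ is approximable by assumption.

Let $\pi(b,\sigma)$ be the probability that $\sigma$, played from $b$, ever makes a move that is not neutral at the observer's support. Until that move, the events are independent of the initial state. Therefore
$$\mathbb E^\sigma_{\mathcal P^b}R_n\le\mathbb E_b^\sigma R_n\le\mathbb E^\sigma_{\mathcal P^b}R_n+\pi(b,\sigma). \tag{7}$$

Given an initial belief $b_0$, consider the ideal $\theta$-pruning process from $b_0$, with a counter of non-neutral moves. Freeze it when the counter reaches an integer $M$. Neutral moves lead from a belief to only finitely many others, so this is a finite, constructible MDP. Let $Z$ be its stopping value for $U$. We claim that
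$$Z-|S|\theta\le V(b_0)\le Z+|S|\theta+\frac4{M(\theta d)^2}. \tag{8}$$
Choosing $\theta$ small and then $M$ large will give the approximation.

For the lower bound, look and follow the stopping rule for a large bounded number of steps. On stopping at $b$, switch to a near-optimal winning strategy for $\mathcal P^b$. Give up if time runs out or an event of ideal probability zero occurs. By Lemma 8 and (7), the payoff is at least $(1-|S|\theta)Z$, up to an arbitrarily small error. This also constructs the required strategy.

For the upper bound, let $\sigma$ be winning and let the observer apply $\theta$-pruning. By Lemma 8(b), the ideal process almost surely has finitely many non-neutral moves. Given $\xi>0$, choose $t$ so that the probability of such a move at time $t$ or later is at most $\xi$. No further discard precedes the next non-neutral move, so $\mathbb E_{\rm ideal}\,\pi(b_t,\sigma_t)\le\xi$, where $b_t$ is now the pruned belief.

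Residuals of $\sigma$ are winning, and in $\mathcal P^b$ the value $U(b)$ bounds their $\limsup$ payoffs. This holds by assumption for $\mathrm{val}$, and for $\mathrm{val}_{\rm fin}$ because the limits exist. Lemma 8(a) and (7) give
$$\limsup_n\mathbb E_{b_0}^\sigma R_n\le|S|\theta+\mathbb E_{\rm ideal}\,U(b_t)+\xi .$$
By Markov's inequality, the counter reaches $M$ with probability at most $4/(M(\theta d)^2)$. So $\mathbb E_{\rm ideal}\,U(b_t)\le Z+4/(M(\theta d)^2)$. This proves (8), with the upper bound valid also for $\limsup$. ∎

## B Calculating the Value in the Finite-Memory Case

### B.1 Proof of Lemma 5

A strategy that always looks is an $A$-labeled tree with directions $Y$, and finite-memory strategies are the regular trees. For a regular tree, the third property of a witness concerns a finite Markov chain. It is therefore equivalent to the following: for each $s\in T$, every finite path that has positive probability from $s$ and has not met rank $\rho$ extends to a path that has positive probability from $s$ and meets $\rho$.

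States, supports, and ranks are computed along a path by a finite automaton. So this condition and the first two properties are expressible in monadic second-order logic. By Rabin's theorem, satisfiability over trees is decidable, and every satisfiable sentence has a regular model [15]. Hence the existence of a witness is decidable.

To approximate $v(T,b)$ for an arbitrary $T\in\mathcal R$, build a traceable POMDP whose actions are the moves of $\mathcal P$ and whose observations are their outcomes. Looking at the action $(a,\ell)$ earns the reward of $(a,1)$. The hard constraint tracks the support from $T$. It rejects iff an unsafe move is made before any impossible outcome has occurred.

Safe strategies of $\mathcal P$ are winning in this instance. Conversely, by monotonicity, a winning strategy of the instance induces a safe strategy of $\mathcal P$ with the same rewards. By Theorem 1, the instance has value $v(T,b)$, and Theorem 2 approximates it for rational $b$. A finite grid of beliefs then approximates $g_{\rm fin}(\mathcal R)$. ∎

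### B.2 Proof of Lemma 6

*Lower bound.* Let $\mathcal R$ be super good with $\{s\}\in\mathcal R$. Restrict the controller to rounds of the following form. It makes $n$ safe moves of its choice, and then follows the witness for the current support until rank $\rho$ occurs. It gives up on an impossible outcome. Recording the support, the counter, and the memory of the witness makes this a finite POMDP.

Every strategy of this form wins. Along any event sequence, it gives up, or follows one witness forever, or sees rank $\rho$ infinitely often and no larger rank.

The expected length of a witness phase is at most a constant $L$ that does not depend on $n$. Let $\gamma_n$ be the minimum of $v_n(T,b)$ over all $T\in\mathcal R$ and $b\in\Delta(T)$, so that $\gamma_n\to g_{\rm fin}(\mathcal R)$. Choose the free moves optimally for the current belief, and let $J$ count the rounds that start before time $m$. Then $m\le(n+L)\,\mathbb E J$, and the expected reward in the first $m+n$ steps is at least $n\gamma_n\,\mathbb E J$.

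The restricted POMDP thus has long-run value at least $n\gamma_n/(n+L)$. By Theorem 1, finite-memory strategies come arbitrarily close to this. Letting $n\to\infty$ gives $\mathrm{val}_{\rm fin}(s)\ge G_{\rm fin}(s)$. Prefixing a bounded stopping phase, as in the proof of Theorem 2, gives $\mathrm{val}_{\rm fin}(s)\ge\widehat{G_{\rm fin}}(s)$.

*Upper bound.* Let $\sigma$ be a finite-memory winning strategy from $s$. It induces a finite Markov chain on pairs of a state and a memory value. Let $B$ be a reachable bottom strongly connected component, with mean reward $\lambda_B$. Its largest rank $\rho$ is even, since $\sigma$ wins. Let
$$\mathcal R=\{T:\ T\text{ is a support and }T\times\{z\}\subseteq B\text{ for some memory value }z\}.$$

For such $T$ and $z$, the strategy $\sigma$ started with memory $z$ is safe from $T$, because $B$ is closed. It earns $\lambda_B$ from every state of $T$. Hence $\mathcal R$ is a family and $g_{\rm fin}(\mathcal R)\ge\lambda_B$.

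Now let this strategy look in every step and ignore the extra information. It is safe by monotonicity. All its plays are accepted, since it simulates a residual of a winning strategy. It reaches rank $\rho$ almost surely, since $B$ is a bottom component. So it is a witness, and $\mathcal R$ is super good.

Thus $\lambda_B\le G_{\rm fin}(s')$ for every state $s'$ that occurs in $B$. Stopping on entry to a bottom component shows that the payoff of $\sigma$ is at most $\widehat{G_{\rm fin}}(s)$. ∎

## C Proof of Theorem 5

For a probabilistic finite automaton $\mathcal A$ over $\Sigma$, let $\mathcal A(w)$ be the probability that it accepts $w$, and let $\alpha=\sup_w\mathcal A(w)$. For every fixed $\xi\in(0,1/2)$, it is undecidable to distinguish $\alpha\ge1-\xi$ from $\alpha\le\xi$ [14]. In particular, it is undecidable whether $\alpha>1/2$.

**The environment.** The inputs come in independent rounds. In a round, the environment emits uniform letters from $\Sigma\cup\{\#\}$ until $\#$ appears, and runs $\mathcal A$ on the word before $\#$. It then takes one *verdict* step, in which a signal $\mathit{acc}$ is on iff $\mathcal A$ accepted. In all other steps $\mathit{acc}$ is off. There are three groups of input signals:

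- a set $J$, consisting of $\mathit{acc}$ and signals that encode the letter or mark the verdict step;
- *state signals*, which encode the current state of $\mathcal A$;
- two independent fair bits $d_1,d_2$.

These inputs form a Markov chain on $2^I$.

The system has an output $\mathit{bet}$. A bet at time $t$ is *won* if $\mathit{acc}$ holds at time $t+1$, and is *lost* otherwise. To *copy* an input is to reproduce it on a dedicated output in the same step. If the earlier steps oblige a realizing transducer to copy a signal now, then it senses that signal now.

**Part 1.** The specification requires copying all of $J$ in every step. At time $t+2$ it also requires copying $d_1$ if there was no bet at time $t$, neither bit if a bet at time $t$ was won, and both bits if it was lost. This is a safety LTL property.

Let $X_t$ be $0$, $1$, or $-1$ in these three cases, respectively. Let $e_t$ be the number of state signals sensed at time $t$. A realizing transducer senses at least $|J|+1-X_t+e_{t+2}$ signals at time $t+2$. We claim that the infimum cost is below $|J|+1$ iff $\alpha>1/2$.

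Suppose $\mathcal A(w)>1/2$. A finite transducer can sense only what it must copy, and bet exactly at the $\#$ of the rounds that spell $w$. These bets have positive frequency, and each saves $2\mathcal A(w)-1>0$ in expectation.

Suppose instead that $\alpha\le1/2$, and fix any realizing transducer. We split the times $t$ into three kinds.

- The letter is not $\#$. Then $X_t\le0$.
- The letter is $\#$, and a state signal has been sensed in the current round by time $t$. We charge $X_t\le1$ to that reading. No reading is charged twice.
- The letter is $\#$, and no state signal has been sensed in the current round. This event, and the decision to bet on it, are determined by the earlier rounds and the non-state signals up to time $t$. Given these, the verdict is positive with probability $\mathcal A(w)\le1/2$, where $w$ is the word of the round. So these times contribute at most 0 in expectation.

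Hence $\mathbb E\sum_{t<m}X_t\le\mathbb E\sum_{t<m}e_t$ for all $m$, and the cost is at least $|J|+1$.

**Part 2.** Remove the state signals and $d_2$ from the inputs, so that the chain is hidden. The specification requires copying $d_1$ in every step, unless the system's *first* bet has been won at an earlier step. This is again a safety LTL property.

Given all the inputs so far, a bet is won with probability at most $\alpha$. So with probability at least $1-\alpha$, a realizing transducer senses $d_1$ forever. Its cost is at least $1-\alpha$.

Conversely, fix a word $w$. A finite transducer can sense everything and copy $d_1$ until a round spells $w$, which happens almost surely, and bet at its $\#$. After the verdict, it senses nothing if it won and only $d_1$ if it lost. Its cost is $1-\mathcal A(w)$.

The infimum cost is therefore $1-\alpha$, which cannot be approximated within any fixed error below $1/2$. ∎
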